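\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Online Envy Bound\\ Under Inaccurate Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $m$ indivisible items arrive one at a time and must be divided among $n$ additive agents, whose values lie in $[-1,1]$ and are reported with error at most $\varepsilon$. For inputs fixed in advance, Dang, Halpern, Makur, Psomas, Singh and Verma gave an efficient online algorithm with maximum envy $O(\sqrt n(\log\frac{nm}{\delta}+m\varepsilon))$ with probability at least $1-\delta$. Their algorithm learns the true values of each item after allocating it. Like its noiseless predecessors, it runs weighted two-color random walks on a binary tree.

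We give a short, self-contained proof of this theorem. A single formula chooses among all $n$ agents, and its analysis is one induction followed by a union bound. The resulting bound, $16\sqrt n\log\frac{5nm}{\delta}+m\varepsilon$, is stronger than the original, and the true values never have to be revealed. We also give short proofs of the same authors' two envy-freeness theorems for stochastic values, with constants that depend on the distributions and on $n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

An allocation is judged by the preferences that agents really have, but it is computed from the numbers they report. \citet{dang} ask how much envy this gap must cause, and answer the question in several models. We take as their main theorem the one with the most involved proof, their Theorem~7. There, $m$ items with values in $[-1,1]$ arrive online, each value is observed with error at most $\varepsilon$, and the true values of an item are revealed once it has been given to one of the $n$ agents. For an input fixed in advance, the theorem provides an efficient algorithm whose maximum envy is, with probability at least $1-\delta$, at most
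\begin{equation}\label{eq:original}
\frac{27\sqrt n}{C}\log\frac{5nm}{\delta}+6m\sqrt n\,\varepsilon .
\end{equation}
Here $C$ is a universal constant, which their proof takes to be less than $1/8$.

That proof has two layers. The first analyzes a weighted, noisy version of the two-color self-balancing walk of \citet{als}. It uses Hoeffding's lemma, a threshold that grows with time, a joint induction on a conditional moment and a failure probability, and a conversion between two notions of subgaussianity. The second layer places a copy of the walk at every internal node of a binary tree whose leaves are the agents, and adds up the errors by another induction. The tree is not due to the noise. Every earlier proof that we know of a logarithmic online bound for more than two agents and worst-case values uses one.

In this paper we treat all $n$ agents at once, by an argument that is shorter than the first layer alone.

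\subsection{Our Contributions}

\noindent\textbf{Worst-case true valuations.} Our main result is a new proof of \eqref{eq:original}.

\begin{itemize}
\item Theorem~\ref{thm:main} gives envy at most $16\sqrt n\log\frac{5nm}{\delta}+m\varepsilon$ in the same model, without using the revealed values. This implies \eqref{eq:original} for every $C\le 27/16$.

The noise takes one line, since it changes the envy of any allocation by at most $m\varepsilon$. The real task is the noiseless problem, which we solve from scratch. Each agent receives the next item with a probability $p_i$ that is an affine function of her own imbalance. The pull on one agent then has strength only about $1/n$, and Hoeffding's lemma is too wasteful for so weak a pull. In its place we use $1+p_i(e^a-1)\le\exp(p_i(e^a-1))$. This makes the cost of a step proportional to $1/n$ as well, and it leaves an exponent that is still affine in the imbalance. One induction, about one agent at a time, then suffices (Lemma~\ref{lem:moment}). No tree, weighted signs, or facts about subgaussian variables are needed.

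\item With a different choice of input vectors, the same algorithm has envy $O(\sqrt{n+m\varepsilon^2}\,\log\frac{nm}{\delta})$ when both values and estimates are fixed in advance (Corollary~\ref{cor:sqrt}). The noise term thus grows like $\sqrt m$, up to the logarithm, instead of $m$.
\end{itemize}

\noindent\textbf{Stochastic true valuations.} Independently of the above, we reprove Theorems~2 and~3 of \citet{dang}.

\begin{itemize}
\item For i.i.d.\ continuous values of finite variance and arbitrary i.i.d.\ noise, maximizing reported welfare is envy-free with probability $1-O(1/m)$ (Theorem~\ref{thm:welfare}). Exchanging two values replaces their strict correlation inequality and their lemma on order statistics. As in their proof, the constants depend on the distributions and on $n$. We show that the dependence on $n$ cannot be dropped.

\item For i.i.d.\ bounded nonnegative value vectors in which no two agents are proportional, and sufficiently small worst-case noise, an explicit lottery is envy-free with probability $1-e^{-\Omega(m)}$ (Theorem~\ref{thm:lottery}). The lottery replaces a cake-cutting theorem and a linear program.
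\end{itemize}

We do not revisit their Round-Robin bounds, whose proofs are already short.

\subsection{Additional Related Work}

The idea of a bias that is linear in the current imbalance comes from \citet{als}. For two colors, our sampling rule is theirs up to the choice of a parameter. Induction on an exponential moment with a shifted test vector is used for two colors by \citet{dm} and by \citet[Lemma~8]{dang}. Restricting a moment bound to the event that the walk has not failed is also familiar from work on kernel thinning. Tree reductions from many colors to two appear in \citet{bjmss}, \citet{admr} and \citet{hpvx}. What we add is the direct rule for many colors and the one-step estimate that makes it work.

Without noise, a better dependence on $m$ is known through longer arguments. \citet{krr} obtain the optimal order $\sqrt{\log m}$ for two colors, \citet{hpvx} extend it to many colors and to envy, and \citet{adenali} attains it for two colors in linear time. We do not recover these bounds.

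Corollary~\ref{cor:sqrt} gives each item a private coordinate, a device from experimental design \citep{hssz,admr}. Theorem~\ref{thm:welfare} follows the plan of \citet{dickerson}, and its exchange argument adapts the classical two-copy proof of Chebyshev's association inequality. The lottery in Theorem~\ref{thm:lottery} is essentially the Relative Norm mechanism of \citet{gmp}. We only check that it tolerates sampling and noise.

\section{Preliminaries}

There are $n\ge2$ agents and $m\ge1$ items. Agent $i$ has true value $v^*_{i,t}$ for item $t$, and $v^*_i(S)=\sum_{t\in S}v^*_{i,t}$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $e_1,e_2,\dots$ are the standard basis vectors.

\paragraph{Allocations and Envy.} An allocation is a partition $(A_1,\dots,A_n)$ of $[m]$. The envy of agent $i$ for agent $j$ is $v^*_i(A_j)-v^*_i(A_i)$. The allocation is \emph{envy-free} if none of these numbers is positive.

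\paragraph{Inaccurate Preferences.} The algorithm sees only estimates $\hat v_{i,t}$. We write $\hat v_i(S)=\sum_{t\in S}\hat v_{i,t}$ and $\hat{\mathbf v}_t=(\hat v_{1,t},\dots,\hat v_{n,t})$. If every error $|\hat v_{i,t}-v^*_{i,t}|$ is at most $\varepsilon$, then every allocation satisfies
\begin{equation}\label{eq:noise}
v^*_i(A_j)-v^*_i(A_i)\le \hat v_i(A_j)-\hat v_i(A_i)+m\varepsilon ,
\end{equation}
because two different bundles hold at most $m$ items together. If the true values lie in a known closed interval, we may \emph{clip} each estimate to the nearest point of that interval. This does not increase its error.

\paragraph{The Online Model.} The algorithm knows $m$ and $\delta$, and must allocate item $t$ on seeing $\hat{\mathbf v}_t$. The estimates are \emph{fixed in advance}: they are arbitrary, but do not depend on the algorithm's random choices.\footnote{The proof of \citet{dang} assumes this of both the values and the noise, since their Lemma~8 applies its induction hypothesis to a vector built from them. An adaptive adversary can force envy polynomial in $m$ even without noise \citep{bkpp}.}

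\section{Worst-Case True Valuations}\label{sec:worst}

This section proves the main theorem.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ and $L=\log\frac{n(m+2n)}{\delta}$. Suppose that $v^*_{i,t}\in[-1,1]$ and $|\hat v_{i,t}-v^*_{i,t}|\le\varepsilon$ for all $i,t$, and that the estimates are fixed in advance. There is an online algorithm that sees only the estimates, uses $O(n^2)$ arithmetic operations per item, and with probability at least $1-\delta$ outputs an allocation with
\[
\max_{i,j}\ \bigl(v^*_i(A_j)-v^*_i(A_i)\bigr)\ \le\ 8\sqrt n\,L+m\varepsilon\ \le\ 16\sqrt n\log\frac{5nm}{\delta}+m\varepsilon .
\]
\end{theorem}

We first split vectors evenly among $k$ colors (Section~\ref{sec:balance}), and then let the colors be the agents (Section~\ref{sec:envy}).

\subsection{Vector Balancing with Many Colors}\label{sec:balance}

Fix an integer $k\ge2$, a number $c\ge1$, and vectors $u_1,\dots,u_m\in\R^d$ of norm at most $1$. Let $A_i$ be the set of indices that receive color $i$. The \emph{imbalance} of color $i$ after round $t$ is
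\[
w_{i,t}=\sum_{s\le t}\Bigl(\I[s\in A_i]-\frac1k\Bigr)u_s .
\]

\begin{algorithm}[ht]
\caption{\textsc{Balance Many Colors}}\label{alg}
\DontPrintSemicolon
\For{$t=1,\dots,m$}{
Set $p_i=\dfrac1k\Bigl(1-\dfrac{\ip{w_{i,t-1}}{u_t}}{c}\Bigr)$ for each $i\in[k]$.\;
If some $p_i$ is negative, \emph{fail}: give this vector and all later ones color $1$.\;
Otherwise, draw the color of $u_t$ from the distribution $(p_1,\dots,p_k)$.\;
}
\end{algorithm}

The imbalances sum to zero over the colors, so the numbers $p_i$ in Algorithm~\ref{alg} sum to one. A round takes $O(kd)$ operations. Let $\Ev_t$ be the event that there is no failure in rounds $1,\dots,t$, so that $\Ev_0$ always holds. Note that $\Ev_t\subseteq\Ev_{t-1}$, and that $\Ev_t$ is determined by the first $t-1$ colors.

\begin{lemma}\label{lem:moment}
For every color $i$, every $0\le t\le m$, and every $\theta\in\R^d$ with $\|\theta\|\le1/2$,
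\[
\E\bigl[\I_{\Ev_t}\,e^{\ip{\theta}{w_{i,t}}}\bigr]\le e^{c\|\theta\|^2}.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. The case $t=0$ holds because $w_{i,0}=0$. For $t\ge1$, define the non-random quantities
\[
a=\ip{\theta}{u_t},\qquad b=e^a-1,\qquad \theta'=\theta-\frac{b}{ck}\,u_t .
\]
We have $b-a\le ab$, which is a rearrangement of $1-a\le e^{-a}$. We also have $b^2\le 2ab$, since $b=ae^{\xi}$ for some $|\xi|\le1/2$ and $e^{1/2}<2$. As $ck\ge2$, it follows that
\begin{equation}\label{eq:shrink}
c\|\theta'\|^2=c\|\theta\|^2-\frac{2ab}{k}+\frac{b^2\|u_t\|^2}{ck^2}\le c\|\theta\|^2-\frac{ab}{k}.
\end{equation}
Since $ab\ge0$, this shows in particular that $\|\theta'\|\le1/2$.

Condition on any choice of the first $t-1$ colors for which $\Ev_t$ holds, and write $w=w_{i,t-1}$. Round $t$ adds $a\,\I[t\in A_i]-a/k$ to $\ip{\theta}{w}$. Hence the conditional expectation of $e^{\ip{\theta}{w_{i,t}}}$ is
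\[
e^{\ip{\theta}{w}-a/k}\,(1+p_ib)\ \le\ e^{\ip{\theta}{w}-a/k+p_ib}\ =\ e^{\ip{\theta'}{w}+(b-a)/k}\ \le\ e^{\ip{\theta'}{w}+ab/k},
\]
where the equality substitutes the formula for $p_i$. Now take expectations, and use in turn $\Ev_t\subseteq\Ev_{t-1}$, the induction hypothesis for $\theta'$, and \eqref{eq:shrink}:
\[
\E\bigl[\I_{\Ev_t}e^{\ip{\theta}{w_{i,t}}}\bigr]
\le e^{ab/k}\,\E\bigl[\I_{\Ev_{t-1}}e^{\ip{\theta'}{w_{i,t-1}}}\bigr]
\le e^{ab/k+c\|\theta'\|^2}
\le e^{c\|\theta\|^2}.\qedhere
\]
\end{proof}

A union bound turns the lemma into a discrepancy guarantee.

\begin{theorem}\label{thm:disc}
Fix nonzero vectors $z_1,\dots,z_N\in\R^d$. With probability at least $1-k(m+2N)e^{-c/4}$, the output of Algorithm~\ref{alg} satisfies
\[
\Bigl|\sum_{t\in A_j}\ip{z_\ell}{u_t}-\sum_{t\in A_i}\ip{z_\ell}{u_t}\Bigr|\le 2c\|z_\ell\|
\qquad\text{for all } i,j\in[k] \text{ and } \ell\in[N].
\]
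\end{theorem}

\begin{proof}
For a fixed $z$ with $\|z\|\le1$, Markov's inequality and Lemma~\ref{lem:moment} with $\theta=z/2$ give
\[
\Pr\bigl[\Ev_t\text{ and }\ip{z}{w_{i,t}}>c\bigr]\le e^{-c/2}e^{c/4}=e^{-c/4}.
\]
For each color $i$, apply this with $z=u_{t+1}$ at the times $t=0,\dots,m-1$, and with each $z=\pm z_\ell/\|z_\ell\|$ at time $m$. Suppose that none of these $k(m+2N)$ events occurs. The first group shows that $\Ev_t$ implies $\Ev_{t+1}$, so $\Ev_m$ holds. The second group then gives $|\ip{z_\ell}{w_{i,m}}|\le c\|z_\ell\|$ for all $i$ and $\ell$. The difference to be bounded equals $\ip{z_\ell}{w_{j,m}-w_{i,m}}$.
\end{proof}

\subsection{Envy Minimization with Inaccurate Inputs}\label{sec:envy}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clip the estimates to $[-1,1]$, and run Algorithm~\ref{alg} with $k=d=n$, $c=4L$ and $u_t=\hat{\mathbf v}_t/\sqrt n$. Apply Theorem~\ref{thm:disc} to the $n$ vectors $z_i=\sqrt n\,e_i$, for which $\ip{z_i}{u_t}=\hat v_{i,t}$. With probability at least $1-n(m+2n)e^{-L}=1-\delta$, we get $\hat v_i(A_j)-\hat v_i(A_i)\le8\sqrt n\,L$ for all $i,j$. By \eqref{eq:noise}, the true envy is at most $m\varepsilon$ larger. Finally, $L\le2\log\frac{5nm}{\delta}$ because $n(m+2n)\le(5nm)^2$.
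\end{proof}

This completes the proof of \eqref{eq:original}. If $k$ is left arbitrary and $c=4\log\frac{k(m+2n)}{\delta}$, the same lines bound the $k$-color $\ell_\infty$ discrepancy of the true vectors by $8\sqrt n\log\frac{k(m+2n)}{\delta}+m\varepsilon$. This gives Theorem~9 of \citet{dang} as well.

The algorithm never needs to know the vectors $z_\ell$. We can therefore put the unknown noise into them, which improves the dependence on $m$.

\begin{corollary}\label{cor:sqrt}
In the setting of Theorem~\ref{thm:main}, suppose that the true values are also fixed in advance. Then an efficient online algorithm that sees only the estimates has maximum envy at most $8L\sqrt{2(n+m\varepsilon^2)}$ with probability at least $1-\delta$.
\end{corollary}

\begin{proof}
Clip as before, and apply Theorem~\ref{thm:disc} in $\R^n\times\R^m$ with $k=n$, $c=4L$, and
\[
u_t=\frac1{\sqrt2}\Bigl(\frac{\hat{\mathbf v}_t}{\sqrt n},\ e_t\Bigr),\qquad
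z_i=\sqrt2\,\Bigl(\sqrt n\,e_i,\ (v^*_{i,t}-\hat v_{i,t})_{t\in[m]}\Bigr).
\]
These satisfy $\|u_t\|\le1$, $\ip{z_i}{u_t}=v^*_{i,t}$ and $\|z_i\|^2\le2(n+m\varepsilon^2)$.
\end{proof}

\section{Stochastic True Valuations}\label{sec:stochastic}

We turn to random true values, first with random noise and then with worst-case noise. In both cases we show that each agent's expected advantage over every other agent is linear in $m$, and then apply a standard tail bound.

\subsection{Stochastic Values and Stochastic Noise}\label{sec:ss}

Let $\D$ be a continuous distribution on $\R$ with finite variance, and let $\D'$ be any distribution on $\R$. The values $v^*_{i,t}\sim\D$ and the errors $\hat v_{i,t}-v^*_{i,t}\sim\D'$ are all independent. \emph{Welfare maximization} gives each item to the agent with the largest estimate. Ties have probability zero.

For a single item, denote the values by $X_1,\dots,X_n$ and the errors by $Y_1,\dots,Y_n$. Let $W_i$ indicate that agent $i$ receives the item, so $\E[W_i]=1/n$. Define
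\[
\Delta=n\,\E[X_1(W_1-W_2)],
\]
which depends only on $\D$, $\D'$ and $n$.

\begin{lemma}\label{lem:gap}
$\Delta>0$.
\end{lemma}

\begin{proof}
Relabeling agents $1$ and $2$ gives $\E[X_1W_2]=\E[X_2W_1]$, so $\Delta/n=\E[(X_1-X_2)W_1]$. Let $W_1'$ be the value of $W_1$ after $X_1$ and $X_2$ are exchanged and the errors are left in place. The exchange preserves the joint distribution, so also $\Delta/n=\E[(X_2-X_1)W_1']$. Adding the two identities,
\[
2\Delta/n=\E\bigl[(X_1-X_2)(W_1-W_1')\bigr].
\]
The product is never negative, because $W_1$ is nondecreasing in $X_1$ and nonincreasing in $X_2$.

As $\D$ is not a point mass, there are $x$ and $h>0$ such that both $(-\infty,x)$ and $(x+h,\infty)$ have positive $\D$-probability. Some interval $J$ of length $h$ has positive $\D'$-probability. So with positive probability, $X_1>x+h$, all other $X_i$ are below $x$, and all $Y_i$ lie in $J$. On this event $W_1=1$ and $W_1'=0$, and the product exceeds $h$.
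\end{proof}

\begin{theorem}\label{thm:welfare}
Let $\D$ be continuous with finite variance, and let $\D'$ be arbitrary. Let $q$ be the probability that welfare maximization is not envy-free.
\begin{enumerate}
\item We have $q\le n^4\,\E[X_1^2]/(\Delta^2m)$. Thus $q=O(1/m)$ for fixed $\D$, $\D'$ and $n$.
\item If $\D$ is supported on $[0,1]$, then $q\le n^2e^{-\Delta^2m/(8n)}$. In particular, $q\le1/m$ whenever $m\ge2$ and $m/\log m\ge24n/\Delta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ne j$, the advantage $S=v^*_i(A_i)-v^*_i(A_j)$ is a sum of $m$ independent copies of $V=X_1(W_1-W_2)$. By Lemma~\ref{lem:gap}, $\E[V]=\Delta/n$ is positive. Since $\E[V^2]\le\E[X_1^2]$, Chebyshev's inequality and a union bound over pairs give part~1.

In part~2 we have $|V|\le1$, $\E[V^2]\le2/n$ and $\Delta\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$,
\[
\Pr[S<0]\le\bigl(\E[e^{-\Delta V/4}]\bigr)^m\le\Bigl(1-\frac{\Delta^2}{4n}+\frac{\Delta^2}{8n}\Bigr)^m\le e^{-\Delta^2m/(8n)} .
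\]
Take a union bound again. The last condition on $m$ implies $n\le m$, and so $q\le n^2/m^3\le1/m$.
\end{proof}

Theorem~2 of \citet{dang} is stated with the condition $m/\log m\in\Omega(n)$. Its proof takes values in $[0,1]$ and needs $m/\log m$ to be at least of order $n/\Delta^2$, where $\Delta$ is their $\mu-\mu'$. This is the condition in part~2. For arbitrary noise, the implied constant cannot be made independent of $n$, as we show in Appendix~\ref{app}.

\subsection{Stochastic Values and Worst-Case Noise}\label{sec:sw}

Now let the value vectors of the items be independent copies of a random vector $X\sim\D$ in $[0,B]^n$. The estimates may depend arbitrarily on all the true values. We use the inequality of \citet{hoeffding}: a sum of $m$ independent variables, each in an interval of length $R$, falls at least $s$ below its mean with probability at most $e^{-2s^2/(mR^2)}$, and likewise above.

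\begin{theorem}\label{thm:lottery}
Suppose that $\Pr[X_i=\lambda X_j]<1$ for all $i\ne j$ and $\lambda\in\R$. There are a constant $c_\D>0$ and an efficient algorithm, which sees only the estimates, with the following property. If every error is at most $c_\D$, the output is envy-free with probability $1-e^{-\Omega_\D(m)}$.
\end{theorem}

\begin{proof}
Clip the estimates to $[0,\infty)$, and put
\[
\hat G_{ij}=\frac1m\sum_t\hat v_{i,t}\hat v_{j,t},\qquad
y_{i,t}=\hat v_{i,t}\,\hat G_{ii}^{-1/2},\qquad
\bar y_t=\frac1n\sum_i y_{i,t},\qquad
M=\max_{i,t}y_{i,t}.
\]
If some $\hat G_{ii}$ is zero, allocate arbitrarily. Otherwise, independently for each $t$, give item $t$ to agent $i$ with probability $p_{i,t}=\frac1n\bigl(1+(y_{i,t}-\bar y_t)/M\bigr)$. These numbers are nonnegative and sum to one over $i$. For $i\ne j$,
\begin{equation}\label{eq:margin}
\sum_t\hat v_{i,t}(p_{i,t}-p_{j,t})=\frac{m}{nM}\Bigl(\hat G_{ii}^{1/2}-\hat G_{ij}\,\hat G_{jj}^{-1/2}\Bigr).
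\end{equation}

Let $G_{ij}=\E[X_iX_j]$. By the hypothesis, $G_{ii}>0$ and the Cauchy--Schwarz inequality is strict: $G_{ij}<(G_{ii}G_{jj})^{1/2}$ for $i\ne j$. By continuity there is $\tau\in(0,1)$, depending only on $\D$, with the following property. Whenever $\hat G$ is entrywise within $\tau$ of $G$, every $\hat G_{ii}^{1/2}$ and every bracket on the right of \eqref{eq:margin} is at least $\tau$. Set $c_\D=\tau^2/(2n(B+1))$.

By Hoeffding's inequality, with probability $1-e^{-\Omega_\D(m)}$ each average $\frac1m\sum_tv^*_{i,t}v^*_{j,t}$ is within $\tau/2$ of $G_{ij}$. Fix such values and their estimates. The errors change each average by at most $(2B+1)c_\D\le\tau/2$, so $\hat G$ is within $\tau$ of $G$. Hence $M\le(B+1)/\tau$, and \eqref{eq:margin} is at least $2c_\D m$. Replacing $\hat v$ by $v^*$ on its left side loses at most $c_\D m$. Therefore $v^*_i(A_i)-v^*_i(A_j)$ is a sum of $m$ independent terms in $[-B,B]$, and its mean is at least $c_\D m$. It is negative with probability at most $e^{-c_\D^2m/(2B^2)}$. A union bound over pairs finishes the proof.
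\end{proof}

\begin{thebibliography}{99}

\bibitem[Aden-Ali(2026)]{adenali}
I.~Aden-Ali. Optimal online discrepancy minimization in linear time. arXiv:2607.04388, 2026.

\bibitem[Alweiss et~al.(2021)]{als}
R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. In \emph{STOC}, 2021. arXiv:2006.14009.

\bibitem[Arbour et~al.(2022)]{admr}
D.~Arbour, D.~Dimmery, T.~Mai, and A.~Rao. Online balanced experimental design. In \emph{ICML}, 2022. arXiv:2203.02025.

\bibitem[Bansal et~al.(2021)]{bjmss}
N.~Bansal, H.~Jiang, R.~Meka, S.~Singla, and M.~Sinha. Online discrepancy minimization for stochastic arrivals. In \emph{SODA}, 2021. arXiv:2007.10622.

\bibitem[Benad\`e et~al.(2018)]{bkpp}
G.~Benad\`e, A.~M. Kazachkov, A.~D. Procaccia, and A.~Psomas. How to make envy vanish over time. In \emph{EC}, 2018.

\bibitem[Dang et~al.(2026)]{dang}
T.~Dang, D.~Halpern, A.~Makur, A.~Psomas, J.~Singh, and P.~Verma. Fair division under inaccurate preferences. arXiv:2602.24169, 2026.

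\bibitem[Dickerson et~al.(2014)]{dickerson}
J.~P. Dickerson, J.~Goldman, J.~Karp, A.~D. Procaccia, and T.~Sandholm. The computational rise and fall of fairness. In \emph{AAAI}, 2014.

\bibitem[Dwivedi and Mackey(2024)]{dm}
R.~Dwivedi and L.~Mackey. Kernel thinning. \emph{Journal of Machine Learning Research}, 25, 2024. arXiv:2105.05842.

\bibitem[Gagushin et~al.(2025)]{gmp}
E.~Gagushin, M.~Mertzanidis, and A.~Psomas. On the existence of fair allocations for goods and chores under dissimilar preferences. arXiv:2511.03810, 2025.

\bibitem[Halpern et~al.(2025)]{hpvx}
D.~Halpern, A.~Psomas, P.~Verma, and D.~Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.

\bibitem[Harshaw et~al.(2024)]{hssz}
C.~Harshaw, F.~S\"avje, D.~A. Spielman, and P.~Zhang. Balancing covariates in randomized experiments with the Gram--Schmidt walk design. \emph{Journal of the American Statistical Association}, 119, 2024.

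\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kulkarni et~al.(2024)]{krr}
J.~Kulkarni, V.~Reis, and T.~Rothvoss. Optimal online discrepancy minimization. In \emph{STOC}, 2024.

\end{thebibliography}

\appendix
\section{Missing Proof from Section~\ref{sec:ss}}\label{app}

\begin{claim}
Let $\D$ be uniform on $[0,1]$, let $\D'$ be the distribution of $U^{-2}$ for $U$ uniform on $(0,1)$, and let $m=\lceil n^{3/2}\rceil$. As $n\to\infty$, we have $m/(n\log m)\to\infty$, yet welfare maximization is envy-free with probability at most $1/2+o(1)$.
\end{claim}

\begin{proof}
Consider the $n$ errors of one item. Given that the second largest is $s$, the largest is at most $s+1$ with probability $1-\sqrt{s/(s+1)}\le1/s$. The variable $1/s$ is the square of the second smallest of $n$ uniform variables, so its mean is $6/((n+1)(n+2))$. Hence, with probability at least $1-6m/n^2=1-o(1)$, every item goes to the agent with the largest error.

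The allocation by largest error is independent of the true values. In it, take a smallest bundle and, among the other bundles, a largest one, which is nonempty. By symmetry, the owner of the first envies the owner of the second with probability at least $1/2$.
\end{proof}

\end{document}
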